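# Sharp Bandwidth Conditions for Convergence of the Fixed-Point Minimum Error Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear regression under the minimum error entropy (MEE) criterion is commonly solved by a fixed-point iteration. Zhang, Chen, Liu, Yuan and Principe proved that this iteration is a contraction on a given ball when the kernel bandwidth $\sigma$ exceeds a threshold. Their threshold does not tend to zero with the sample size $N$. We determine the true order of the threshold for a linear model with independent, identically distributed noise. The iteration converges from the whole ball to a unique fixed point down to $\sigma\asymp N^{-2/5}$, and many fixed points appear below this scale. No moment of the noise is required. For Gaussian noise, the contraction property has a different threshold, $\sigma\asymp(N^{-2}\log N)^{1/5}$. We also identify the asymptotic convergence factor and illustrate it on an example.

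**Keywords:** minimum error entropy (MEE); fixed-point algorithm; kernel bandwidth; U-statistics

**MSC Codes:** 62B10; 62J05; 62G20

## 1. Introduction

The minimum error entropy (MEE) criterion trains a model by making the distribution of its errors as concentrated as possible. It is a basic tool of information theoretic learning, used mainly when the noise is heavy-tailed or multimodal [1]. The entropy is estimated with a Parzen window of bandwidth $\sigma$, and this estimate approaches the true entropy only if $\sigma$ shrinks as the sample size $N$ grows. For linear models, the estimate can be optimized without a step size by the fixed-point algorithm of Han and Principe [2].

Zhang et al. [3] proved that this algorithm is a contraction on an $l_1$ ball for sufficiently large $\sigma$, and they left a tighter condition as an open problem. Sufficient conditions of the same type are known for maximum correntropy [4] and for MEE with fiducial points [5]. Generalized convexity of the MEE objective is studied in [6], and convergence of gradient descent at large bandwidths in [7]. Majorization arguments give monotonicity of the objective at every bandwidth [8], but not uniqueness of the limit. Fan et al. [9] allow $\sigma\to0$ with $N\sigma^4\to\infty$, but they study the global optimizer rather than an algorithm that finds it. To our knowledge, no vanishing bandwidth was known to guarantee a unique attracting fixed point, and no matching necessary condition was known.

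This paper gives matching sufficient and necessary conditions when the noise is i.i.d. Convergence to a unique fixed point is governed by $N^2\sigma^5$. For Gaussian noise, contraction is governed by $N^2\sigma^5/\log N$. Unlike the theorem of [3], which applies to each data set, these results are asymptotic and hold with high probability. Their closest analogue is Silverman's critical bandwidth for the modes of a density estimate, which has order $N^{-1/5}$ [10,11]. The exponent differs here because the fluctuations come from the degenerate part of a U-statistic, as in the small bandwidth asymptotics of [12]. The comparison of empirical and expected gradients and Hessians follows the approach used for a fixed loss in [13].

Section 2 describes the algorithm and the model. Section 3 proves the convergence results. Section 4 revisits the example of [3], and Section 5 concludes.

## 2. Fixed-Point MEE Algorithm

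Given inputs $X(i)\in\mathbb R^m$ and desired values $d(i)$, $1\le i\le N$, put $e(i)=d(i)-W^TX(i)$. Write $Z=Z_{ij}=X(i)-X(j)$, let $\langle\cdot\rangle$ denote the average over pairs $i<j$, and suppose that $\Gamma=\langle ZZ^T\rangle$ is invertible. Let $\kappa_\sigma$ be the centered Gaussian density with standard deviation $\sigma$, and set $K_\sigma=\kappa_{\sigma\sqrt2}$ and $K=K_1$. Unmarked norms are Euclidean or spectral.

Minimizing the estimated quadratic Rényi entropy amounts to maximizing
$$V(W)=\langle K_\sigma(e(i)-e(j))\rangle .$$
Define
$$R=\langle K_\sigma(e(i)-e(j))ZZ^T\rangle,\qquad P=\langle K_\sigma(e(i)-e(j))(d(i)-d(j))Z\rangle .$$
Since $2\sigma^2\nabla V=P-RW$, the algorithm of [2,3] is
$$W_{k+1}=f(W_k),\qquad f(W)=R^{-1}P=W+2\sigma^2R^{-1}\nabla V(W).\tag{1}$$
Its fixed points are the critical points of $V$. Convexity of the exponential gives $V(W+h)\ge V(W)+h^T\nabla V-h^TRh/(4\sigma^2)$. This yields the standard ascent inequality (cf. [8])
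$$V(f(W))-V(W)\ge\sigma^2\,\nabla V^TR^{-1}\nabla V.\tag{2}$$

Let $B=\{W:\|W\|_1\le\beta\}$. For $\beta$ above a data-dependent value, Theorem 2 of [3] gives numbers $\sigma^*,\sigma^\dagger$ such that $\sigma\ge\max\{\sigma^*,\sigma^\dagger\}$ implies
$$\|f(W)\|_1\le\beta,\qquad\|\nabla f(W)\|_1\le\alpha<1\qquad(W\in B).\tag{3}$$
Here $\sigma^\dagger$ solves $\psi(\sigma)=\alpha$, with $\psi$ defined in Equations (22) and (23) of [3]. Those equations give $\psi(\sigma)\ge\beta^2\langle\|Z\|^4\rangle/(2\sigma^2\lambda_{\min}(\Gamma))$. Hence, for every $N$,
$$\sigma^\dagger\ge\beta\sqrt{\lambda_{\min}(\Gamma)/2}.\tag{4}$$

A threshold that decreases with $N$ requires some assumption on the data, because repeating every sample equally often increases $N$ without changing $f$. We use the model
$$d(i)=W_*^TX(i)+v(i),\qquad\|W_*\|_1<\beta,$$
under the following assumptions.

**(A1)** The inputs are deterministic, $\liminf_N\lambda_{\min}(\Gamma)>0$, and $\limsup_N\langle\|Z\|^\nu\rangle<\infty$ for every $\nu>0$.

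**(A2)** The $v(i)$ are i.i.d., with an absolutely continuous density $p$ such that $p'\in L^2(\mathbb R)$.

**(A3)** One of the following holds:

- (a) $p$ is strictly increasing and then strictly decreasing on $\mathbb R$, and
$$\lim_{\delta\to0}\limsup_N\sup_{\|\omega\|=1}\langle\mathbf 1\{|\omega^TZ|\le\delta\}\rangle=0;\tag{5}$$
- (b) the empirical distribution of the inputs converges weakly to a Gaussian distribution;
- (c) $p$ is Gaussian, with variance $\sigma_v^2$.

Random inputs independent of the noise are covered by conditioning. For instance, (A1) and (5) hold almost surely for a stationary ergodic input whose marginal distribution has a density and all moments. Case (a) includes Laplace, Student and Cauchy noise. Case (b) allows any noise satisfying (A2), including multimodal noise. Our necessary conditions do not use (A3).

## 3. Convergence of the Fixed-Point MEE

Fix an arbitrary upper limit $\bar\sigma$ for the bandwidth. All statements concern sufficiently large $N$. The positive constants $c,C$ may depend on the model, $\beta$ and $\bar\sigma$, but not on $N$, $\sigma$, $W$ or the parameter $M$ below. Write
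$$\Delta=W-W_*,\qquad u=u_{ij}=v(i)-v(j),\qquad\varepsilon=\varepsilon(\sigma)=N^{-1}\sigma^{-5/2}.$$

By (A2), $p$ is bounded and vanishes at infinity. The density $g(t)=\int p(x)p(x+t)\,dx$ of $u$ is even and vanishes at infinity. Its derivatives up to order two are bounded and uniformly continuous. The same holds for $g_\sigma=g*K_\sigma$, with $g_0=g$, uniformly in $0\le\sigma\le\bar\sigma$. The numbers $g_\sigma(0)=\|p*\kappa_\sigma\|_{L^2}^2$ and $-g_\sigma''(0)=\|p'*\kappa_\sigma\|_{L^2}^2$ are bounded away from zero. Therefore
$$\rho=\rho(\sigma):=1+2\sigma^2\frac{g_\sigma''(0)}{g_\sigma(0)}\quad\text{satisfies}\quad c\sigma^2\le1-\rho\le C\sigma^2.\tag{6}$$

The expectations of $V$ and $R$ are $\bar V=\langle g_\sigma(Z^T\Delta)\rangle$ and $\bar R=\langle g_\sigma(Z^T\Delta)ZZ^T\rangle$. They are bounded, together with their first two derivatives, and $\nabla\bar V(W_*)=0$. Moreover, uniformly in $N$ and $\sigma$,
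$$\nabla^2\bar V-g_\sigma''(0)\Gamma\to0,\qquad\bar R-g_\sigma(0)\Gamma\to0\qquad\text{as }\Delta\to0.\tag{7}$$

For Gaussian noise, $g_\sigma'(t)=-tg_\sigma(t)/(2\sigma_v^2+2\sigma^2)$. Thus $\rho=\sigma_v^2/(\sigma_v^2+\sigma^2)$, and (1) becomes
$$f(W)-W_*=\rho\Delta+(1-\rho)R^{-1}G,\qquad G=2(\sigma_v^2+\sigma^2)\nabla(V-\bar V)+(R-\bar R)\Delta.\tag{8}$$

We need three lemmas. The first describes the expected objective.

**Lemma 1.** *Assume (A1)–(A3). For every $r>0$ there is $c>0$ such that, for $\|\Delta\|\le r$ and $\sigma\le\bar\sigma$,*
$$-\Delta^T\nabla\bar V\ge c\|\Delta\|^2,\qquad\bar R\succeq cI,\qquad\bar V\ge c.\tag{9}$$
*In cases (a) and (b), for every $a>0$ there is $r_1$ such that $\bar V\le a$ whenever $\|\Delta\|\ge r_1$ and $\sigma\le\bar\sigma$.*

**Proof.** In cases (a) and (c), we first prove a strict form of the classical fact that symmetrization preserves unimodality [14]. Place the mode of $p$ at $0$, fix $t>0$, and put $p_t(x)=p(x+t)$. The function $p-p_t$ changes sign once, from negative to positive, at some $x_0\in(-t,0)$. Since $\int p_tp_t'=0$ and $\int_{-\infty}^{x_0}(p-p_t)(p-p_t)'=0$,
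$$g'(t)=\int pp_t'=\int_{-\infty}^{x_0}(p-p_t)p'+\int_{x_0}^\infty(p-p_t)p_t'<0.$$
It follows that
$$g_\sigma'(t)=\int_0^\infty g'(x)[K_\sigma(t-x)-K_\sigma(t+x)]\,dx<0.$$
So both $g_\sigma(t)$ and $-g_\sigma'(t)/t=-\int_0^1g_\sigma''(xt)\,dx$ are positive and continuous on $\mathbb R\times[0,\bar\sigma]$. By (A1), for a large constant $z_0$ the pairs with $\|Z\|\le z_0$ form at least half of all pairs and satisfy $\langle ZZ^T\mathbf 1\{\|Z\|\le z_0\}\rangle\succeq cI$. Keeping only these pairs gives (9).

In case (b), let $\Sigma\succ0$ be the limiting input covariance. Weak convergence, (A1) and equicontinuity show that $\bar V$, $\nabla^2\bar V$ and $\bar R$ converge uniformly for $\|\Delta\|\le r$ and $0\le\sigma\le\bar\sigma$. The limit of $\bar R$ is continuous and positive definite, because $g_\sigma>0$ near $0$. By Fourier inversion, the limit of $\bar V$ is
$$\frac1{2\pi}\int|\hat p(t)|^2\exp\{-t^2(\sigma^2+\Delta^T\Sigma\Delta)\}\,dt .$$
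The limits therefore satisfy (9). The last two inequalities pass directly to large $N$. So does the first, because the gradients vanish at $\Delta=0$ and the Hessians converge uniformly.

Finally, (5) also holds in case (b). With $\omega=\Delta/\|\Delta\|$,
$$\bar V\le C\langle\mathbf 1\{|\omega^TZ|\le\delta\}\rangle+\sup_{|t|\ge\delta\|\Delta\|}g_\sigma(t).$$
Choose $\delta$ small and then $r_1$ large. □

Next we bound the fluctuations. For a monomial $Q$ and $n\ge0$, let
$$U_n(\Delta,\sigma)=\big\langle Q(Z)[K_\sigma^{(n)}(Z^T\Delta-u)-g_\sigma^{(n)}(Z^T\Delta)]\big\rangle .$$
Each entry of an $n$th derivative of $V-\bar V$ or $R-\bar R$ has this form. We use the Hoeffding decomposition $U_n=L_n+D_n$. The *degenerate part* $D_n$ replaces each summand $\phi$ by
$$\phi-E[\phi\mid v(i)]-E[\phi\mid v(j)]+E\phi .$$
The *linear part* $L_n$ is a sum of independent centered functions of the individual $v(i)$.

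**Lemma 2.** *Assume (A1) and (A2). Fix $r$, $Q$ and $n\ge1$, and let $\mathcal D_M=\{(\Delta,\sigma):\|\Delta\|\le r,\ MN^{-2/5}\le\sigma\le\bar\sigma\}$.*

*(i) With probability at least $1-1/N$, throughout $\mathcal D_1$,*
$$|L_n|\le C\sigma^{2-n}N^{-1/20},\qquad|D_n|\le C\sigma^{2-n}\big(\varepsilon\sqrt{\log N}+N^{-1/20}\big).$$

*(ii) $\sup_{\mathcal D_1}|U_0|\to0$ in probability.*

*(iii) For each $\eta>0$ there are $c,C$ such that, for every fixed $M\ge1$, with probability at least $1-Ce^{-cM^5}-o(1)$,*
$$|U_n|\le\eta\,\sigma^{2-n}(1+\|\Delta\|/\sigma)\quad\text{throughout }\mathcal D_M.$$

**Proof.** We use the inequality of Giné, Latała and Zinn [15, Theorems 3.2 and 3.3], combined with decoupling [16]. For bounded degenerate kernels $h_{ij}$ and $q\ge2$, it states that
$$\Big\|\sum_{i<j}h_{ij}(v(i),v(j))\Big\|_{L^q}\le C\big(q^{1/2}A_1+qA_2+q^{3/2}A_3+q^2A_4\big),$$
where

- $A_1^2=\sum Eh_{ij}^2$;
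- $A_2$ is the supremum of $\sum E[h_{ij}a_i(v(i))b_j(v(j))]$ subject to $\sum Ea_i^2\le1$ and $\sum Eb_j^2\le1$;
- $A_3^2$ is the larger of $\sup_{i,x}\sum_jEh_{ij}(x,v(j))^2$ and $\sup_{j,x}\sum_iEh_{ij}(v(i),x)^2$;
- $A_4=\max\|h_{ij}\|_\infty$.

For each $t$, the kernel $K_\sigma^{(n)}(t-x+y)$ is bounded by $C\sigma^{-n-1}$. With either variable fixed, its second moment is at most $C\sigma^{-2n-1}$ and its first absolute moment is at most $C\sigma^{-n}$. By Schur's test, its operator norm on $L^2(p)$ is at most $C\sigma^{-n}$. Taking the degenerate part preserves these bounds up to constants. Also, (A1) gives $\max|Q(Z)|\le N^{o(1)}$. Hence, for $\sigma^{n-2}D_n$,
$$A_1\le C\varepsilon,\quad A_2\le N^{-1+o(1)}\sigma^{-2},\quad A_3\le N^{-3/2+o(1)}\sigma^{-5/2},\quad A_4\le N^{-2+o(1)}\sigma^{-3}.$$
For $\sigma\ge N^{-2/5}$, the last three quantities are at most $N^{-1/5+o(1)}$.

Up to signs, shifts and reflections, the conditional means of the kernel equal $K_\sigma^{(n-1)}*p'$, whose $L^2$ norm is at most $C\sigma^{1-n}$. Thus, for every $\sigma>0$,
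$$EL_n^2\le CN^{-1}\sigma^{2-2n}\quad(n\ge1),\qquad ED_n^2\le CN^{-2}\sigma^{-2n-1}\quad(n\ge0).\tag{10}$$
The summands of $L_n$ are bounded by $N^{-1+o(1)}\sigma^{-n}$. Apply Bernstein's inequality to $L_n$ and the inequality above to $D_n$. For $2\le q\le(\log N)^2$ and $N^{-2/5}\le\sigma\le2\bar\sigma$, we obtain
$$\|L_n\|_{L^q}\le C\sigma^{2-n}N^{-1/20},\qquad\|D_n\|_{L^q}\le C\sigma^{2-n}\big(\sqrt q\,\varepsilon+N^{-1/20}\big).\tag{11}$$

Put $\sigma_l=2^lMN^{-2/5}$ for $l\ge0$, and cover $\mathcal D_M$ by the cells
$$\|\Delta-\sigma_lz\|_\infty\le\sigma_l,\qquad\sigma_l\le\sigma\le2\sigma_l,\qquad z\in\mathbb Z^m.$$
A derivative in $\Delta$ turns $U_n$ into a statistic of type $U_{n+1}$, and the heat equation gives $\partial_\sigma U_n=2\sigma U_{n+2}$. The same rules hold for $L_n$ and $D_n$. Consequently, derivatives of any fixed order in the variables $(\Delta/\sigma_l,\sigma/\sigma_l)$ also satisfy (11). On a fixed box in $\mathbb R^{m+1}$, the supremum of a smooth function is at most a constant times the sum of the $L^1$ norms of its derivatives of order at most $m+1$. By Minkowski's inequality, (11) therefore holds for the suprema over each cell, with $\sigma_l$ in place of $\sigma$.

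For (i), there are $O(N^{2m/5})$ cells. Use Markov's inequality with $q=(m+2)\log N$ and a union bound.

For (ii), part (i) shows that, with probability tending to one, the first derivatives of $U_0$ in $\Delta$ and $\sigma$ are uniformly $O(N^{-2/5}\sqrt{\log N}+N^{-1/20})$. In addition, $EU_0(0,\bar\sigma)^2=O(1/N)$.

For (iii), fix $q\ge m+1$. On the cell indexed by $(l,z)$ we have $1+\|\Delta\|/\sigma\ge c(1+\|z\|)$. There are $O(\log N)$ values of $l$, so the probability of failure is at most
$$\sum_l\sum_z\left(\frac{C(\sqrt q\,2^{-5l/2}M^{-5/2}+N^{-1/20})}{\eta(1+\|z\|)}\right)^q\le C\big(C'\sqrt q\,M^{-5/2}\big)^q+o(1).$$
Take $q=M^5/(eC')^2$. If this is less than $m+1$, the claim is trivial after enlarging $C$. □

The last lemma is a normal approximation. Its proof follows Hall's martingale method [17].

**Lemma 3.** *Assume (A2) and $\sigma\le1$. Let the functions $\phi_{ij}$ satisfy $\|\phi_{ij}\|_{L^1}+\|\phi_{ij}\|_\infty\le w_{ij}$, where $\langle w^4\rangle\le C$. Let $T=T(\phi)$ be the degenerate part of $N\sigma^{-1/2}\langle\phi_{ij}(u/\sigma)\rangle$. For two such families,*
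$$\operatorname{Cov}(T(\phi),T(\tilde\phi))=\frac{2N}{N-1}\Big\langle\int\phi_{ij}(x)\tilde\phi_{ij}(x)g(\sigma x)\,dx\Big\rangle+O(\sigma).\tag{12}$$
*Let $s^2=\operatorname{Var}T$, let $\xi$ be standard normal, and put $\gamma=\sigma+(N^2\sigma)^{-1}$. If $\chi$ has Lipschitz constant and total variation at most $A$, then*
$$|E\chi(T)-E\chi(s\xi)|\le CA\gamma^{1/9}.\tag{13}$$

**Proof.** Degenerate terms belonging to different pairs are uncorrelated, and the conditional means of $\phi_{ij}(u/\sigma)$ are $O(\sigma w_{ij})$. This gives (12).

Write $T=\sum_{i<j}h_{ij}$. As in Lemma 2, $|h_{ij}|\le Cw_{ij}N^{-1}\sigma^{-1/2}$. Its second moment given either variable is at most $Cw_{ij}^2N^{-2}$, and its operator norm is at most $Cw_{ij}N^{-1}\sigma^{1/2}$. The variables $Y_j=\sum_{i<j}h_{ij}$ are martingale differences. Given $v(j)$, their summands are independent and centered, so
$$\sum_jEY_j^4\le C(N^2\sigma)^{-1}+CN^{-1}.$$

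The sum of the conditional variances of the $Y_j$ is $\Theta=\sum_ia_i+2\sum_{i<l}b_{il}$, where
$$a_i=\sum_{j>i}E[h_{ij}^2\mid v(i)],\qquad b_{il}=\sum_{j>l}E[h_{ij}h_{lj}\mid v(i),v(l)].$$
These variables are mutually uncorrelated, and $\sum_i\operatorname{Var}a_i\le C/N$. Each summand of $b_{il}$ is the kernel of a product of two integral operators. Bound one in operator norm and the other in Hilbert–Schmidt norm to get
$$\|b_{il}\|_{L^2}\le CN^{-2}\sigma^{1/2}\sum_jw_{ij}w_{lj}.$$
By Cauchy–Schwarz, $\sum Eb_{il}^2\le C\sigma$.

The Heyde–Brown inequality [18,19] bounds the Kolmogorov distance between $T$ and $s\xi$ by
$$C\Big[s^{-4}\Big(\sum_jEY_j^4+E(\Theta-s^2)^2\Big)\Big]^{1/5}.$$
Since $N^{-1}\le\gamma$, this is at most $C(\gamma/s^4)^{1/5}$, which proves (13) when $s\ge\gamma^{1/9}$. Otherwise, use the Lipschitz bound $2As$. □

We can now give the sufficient condition.

**Theorem 1.** *Assume (A1)–(A3) and fix $\delta>0$. There are $c,C>0$ such that, for every fixed $M\ge1$, the following statements hold with probability at least $1-Ce^{-cM^5}-o(1)$, simultaneously for all $\sigma\in[MN^{-2/5},\bar\sigma]$.*

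*(i) The map $f$ has exactly one fixed point $\hat W$ in $B$, and $\hat W$ maximizes $V$ over $B$.*

*(ii) For every $W_0\in B$ and $k\ge0$,*
$$\|W_k-\hat W\|\le Ce^{-c\sigma^2k}\|W_0-\hat W\|.$$

*(iii) $\|\nabla f(\hat W)-\rho I\|\le\delta(1-\rho)$, with $\rho$ given by (6).*

**Proof.** We choose a radius $r\ge2\beta$ below, and then a sufficiently small $\eta$. By Lemma 2, with the stated probability we have, throughout $\mathcal D_M$,
$$\begin{gathered}\|\nabla(V-\bar V)\|\le\eta(\sigma+\|\Delta\|),\qquad\|\nabla^2(V-\bar V)\|\le\eta(1+\|\Delta\|/\sigma),\\|V-\bar V|+\|R-\bar R\|\le\eta.\end{gathered}\tag{14}$$
The rest of the proof is deterministic. Note that $B\subset B_r:=\{\|\Delta\|\le r\}$.

*The iterates stay in $B_r$.* In case (c), take $r=2\beta$. For $W\in B_r$, (8), (9) and (14) give $\|f(W)-W_*\|\le\rho r+C\eta(1-\rho)\le r$.

In cases (a) and (b), use Lemma 1 to choose $a>0$ with $\bar V\ge4a$ on $B$. Then choose $r_1\ge2\beta$ with $\bar V\le a$ for $\|\Delta\|\ge r_1$. On $B_{r_1}$ we have $\bar R\succeq2c_1I$ and $\|\nabla\bar V\|\le C_1$ for some constants $c_1,C_1$. Put $r=r_1+2\bar\sigma^2(C_1+1)/c_1$. For small $\eta$, (1) and (14) show that $W_k\in B_{r_1}$ implies $W_{k+1}\in B_r$. By (2),
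$$\bar V(W_{k+1})\ge V(W_0)-\eta\ge4a-2\eta>a.$$
Hence $W_{k+1}\in B_{r_1}$, and induction applies.

*Uniqueness.* By (7), we can choose $\theta\in(0,1]$ and $c_0>0$ so that $B_{\theta\bar\sigma}\subset B$ and $-\nabla^2\bar V\succeq2c_0I$ on $B_{\theta\bar\sigma}$. Decrease $c_0$ so that (9) holds on $B_r$ with constant $2c_0$. Take $\eta\le c_0\theta/2$. Then (14) gives
$$c_0I\preceq-\nabla^2V\preceq CI\ \text{ on }B_{\theta\sigma},\qquad-\Delta^T\nabla V\ge\|\Delta\|(c_0\|\Delta\|-\eta\sigma)\ \text{ on }B_r.\tag{15}$$
By the second inequality, the maximum of $V$ over $B_r$ is attained in the interior, and every critical point satisfies $\|\Delta\|\le\eta\sigma/c_0\le\theta\sigma/2$. By the first, there is only one such point. This proves (i).

*Rate.* We claim that, on $B_r$,
$$\begin{gathered}c\|W-\hat W\|\le\|\nabla V(W)\|\le C\|W-\hat W\|,\\c\|W-\hat W\|^2\le V(\hat W)-V(W)\le C\|W-\hat W\|^2.\end{gathered}\tag{16}$$
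Inside $B_{\theta\sigma}$, this follows from the Hessian bounds. Outside it, $\|W-\hat W\|$ lies between $\|\Delta\|/2$ and $3\|\Delta\|/2$, while (14) and (15) give $c_0\|\Delta\|/2\le\|\nabla V\|\le C\|\Delta\|$. Integrating the gradient from $\hat W$ to $W$ gives the upper bound on the gap $V(\hat W)-V(W)$. Integrating (15) along the ray from radius $\theta\sigma/2$ to radius $\|\Delta\|$ gives the lower bound $c_0\|\Delta\|^2/8$. This proves (16).

Since $R\preceq CI$, (2) and (16) imply
$$V(\hat W)-V(W_{k+1})\le(1-c\sigma^2)\,[V(\hat W)-V(W_k)].$$
A second use of (16) gives (ii).

Finally, $\nabla f(\hat W)=I+2\sigma^2R^{-1}\nabla^2V$ and $\|\hat W-W_*\|\le\eta\sigma/c_0$. For small $\eta$, (iii) follows from (6), (7) and (14). □

The next theorem shows that the scale $N^{-2/5}$ cannot be lowered.

**Theorem 2.** *Assume (A1) and (A2). Let $\sigma=\sigma_N$ satisfy $N^2\sigma\to\infty$ and $N^2\sigma^5=O(1)$. For every integer $J$,*
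$$\liminf_N\Pr(V\text{ has at least }J\text{ local maxima in the interior of }B)>0.$$
*If $N^2\sigma^5\to0$, this probability tends to one. Each of these maxima is a fixed point of $f$.*

**Proof.** By passing to subsequences, we may assume that $N\sigma^{5/2}\to\tau\in[0,\infty)$ and that the empirical distribution of the $Z_{ij}$ converges weakly to some $\mu$. By (A1), $\Gamma\to\Gamma_\infty=\int zz^Td\mu\succ0$. Consider
$$Y_N(y)=N\sigma^{1/2}[V(W_*+\sigma y)-V(W_*)],\qquad y\in\mathbb R^m.$$

*The limit of $Y_N$.* By (7), its mean tends locally uniformly to $\tau g''(0)y^T\Gamma_\infty y/2$. Its linear part vanishes at $0$, and by (10) every derivative of that part has second moment $O(N\sigma^3)=o(1)$. By Sobolev embedding, the linear part tends to zero locally uniformly in probability.

The degenerate part is $F_N(y)-F_N(0)$, where $F_N(y)=T(\phi)$ with $\phi_{ij}(x)=K(Z^Ty-x)$. By (10), $F_N$ and all its derivatives have bounded second moments. Thus $F_N$ is tight in the space of continuous functions on each ball. Apply Lemma 3 to linear combinations of its values. It follows that $F_N$ converges in distribution to a continuous, centered, stationary Gaussian field $F$ with covariance function
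$$\Lambda(y)=2g(0)\int(K*K)(z^Ty)\,d\mu(z).$$
Hence, on every ball, $Y_N$ converges in distribution in the uniform norm to
$$Y(y)=F(y)-F(0)+\tfrac12\tau g''(0)\,y^T\Gamma_\infty y.$$

*Maxima of the limit.* Say that a function *peaks* at $y$ if its value there exceeds its maximum on the unit sphere around $y$. This is an open condition in the uniform norm, and it forces a local maximum inside the sphere. The function $\Lambda$ peaks at $0$, since $\Gamma_\infty\succ0$.

By Fubini's theorem, there is a unit vector $\omega$ with $\mu\{z\ne0:z^T\omega=0\}=0$. Then $\Lambda(t\omega+y)$ tends to a constant as $|t|\to\infty$, uniformly for bounded $y$. Fix $n$ and put $y_j=jt\omega$ for $1\le j\le n$. For large $t$, the function $h=\sum_j\Lambda(\cdot-y_j)$ peaks at every $y_j$. So does $bh+\tau g''(0)y^T\Gamma_\infty y/2$ for large $b$.

The function $bh$ belongs to the Cameron–Martin space of $F$. The support of a centered Gaussian measure on a separable Banach space is the closure of that space [20]. Therefore $Y$ peaks at all $n$ points with positive probability.

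Suppose now that $\tau=0$. The fields $F(y_j+\cdot)-F(y_j)$ on the unit ball have the same distribution, so each peaks at $0$ with the same probability $\pi_0>0$. Their cross-covariances vanish as $t\to\infty$, so they converge jointly to independent copies. Thus
$$\liminf_{t\to\infty}\Pr(Y\text{ peaks at }J\text{ or more of the }y_j)\ge\Pr(\mathrm{Binomial}(n,\pi_0)\ge J).$$
The right side tends to one as $n\to\infty$.

In both cases, the portmanteau theorem transfers the lower bound to $Y_N$. For fixed $n$ and $t>2$, the balls of radius $\sigma$ around the points $W_*+\sigma y_j$ are disjoint and eventually lie inside $B$. □

**Corollary 1.** *Assume (A1)–(A3). Call $\sigma$ good if $f$ has exactly one fixed point in $B$ and (1) converges to it from every $W_0\in B$.*

*(i) Let $\sigma_N\le\bar\sigma$ and $N^2\sigma_N\to\infty$. Then*
$$\Pr(\sigma_N\text{ is good})\to1\quad\Longleftrightarrow\quad N^2\sigma_N^5\to\infty.$$

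*(ii) Let $\sigma_{\rm crit}$ be the supremum of the bandwidths in $(0,\bar\sigma]$ that are not good, or $0$ if there are none. Then $N^{2/5}\sigma_{\rm crit}$ is bounded away from $0$ and $\infty$ in probability.*

**Proof.** Theorem 1 with $M\to\infty$ gives sufficiency in (i) and the upper bound in (ii). Theorem 2, applied along a subsequence, gives necessity in (i). If the lower bound in (ii) failed, there would be $M_k\to0$ and arbitrarily large $N_k$ such that $M_kN_k^{-2/5}$ is good with probability bounded away from zero. Choosing $N_k$ with $M_kN_k^{8/5}\to\infty$ contradicts Theorem 2. □

It remains to locate the threshold for the contraction property (3) itself. Put
$$b_N=(N^{-2}\log N)^{1/5}.$$

**Theorem 3.** *Assume (A1) and (A2).*

*(i) Suppose that the noise is Gaussian, and fix $0<\delta<1$. There is $M$ such that, with probability tending to one, for all $\sigma\in[Mb_N,\bar\sigma]$ and $W\in B$,*
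$$\|f(W)\|_1\le\beta,\qquad\|\nabla f(W)-\rho I\|_1\le\delta(1-\rho).$$
*In particular, (3) holds with $\alpha=1-(1-\delta)\sigma^2/(\sigma_v^2+\sigma^2)$.*

*(ii) For any noise satisfying (A2), there is $M_0>0$ with the following property. If $N^{-2/5}\le\sigma_N\le M_0b_N$, then, with probability tending to one, $\nabla f$ has spectral radius greater than one at an interior point of $B$. Thus $f$ is not a contraction on $B$ in any norm.*

**Proof.** (i) Here $\varepsilon\sqrt{\log N}\le M^{-5/2}$. By Lemma 2(i,ii), with probability tending to one, the function $G$ in (8) and its Jacobian are at most $CM^{-5/2}+o(1)$, uniformly in $W$ and $\sigma$. By Lemmas 1 and 2, $R^{-1}$ and its first derivatives are bounded. For large $M$, therefore,
$$\|R^{-1}G\|_1\le\beta-\|W_*\|_1,\qquad\|\nabla(R^{-1}G)\|_1\le\delta.$$
Both claims follow from $f(W)=\rho W+(1-\rho)(W_*+R^{-1}G)$.

(ii) Take $M_0\le1$; the constants below do not depend on it. Put $\ell=\log N$ and $H=\varepsilon\sqrt\ell$, so that $M_0^{-5/2}\le H\le\sqrt\ell$. Let $\Omega=\{\|y\|\le\sigma^{-1/2}\}$. The points $W=W_*+\sigma y$ with $y\in\Omega$ lie in the interior of $B$. At these points, (7) and Lemma 2 give, uniformly and with probability tending to one,
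$$R=g(0)\Gamma+o(1),\qquad\nabla V=o(1),\qquad\partial R/\partial w_j=O(1),\qquad\nabla^2V=O(H).$$

Let $\zeta(y)=T(\phi)$ with $\phi_{ij}(x)=(Z^T\Gamma^{-1}Z)K''(Z^Ty-x)$. Then $\varepsilon\zeta(y)$ is the degenerate part of $\operatorname{tr}(\Gamma^{-1}\nabla^2V)$. The mean of this trace is bounded and its linear part is uniformly small. Differentiating (1) therefore gives
$$\frac{g(0)}{2\sigma^2}\,(\operatorname{tr}\nabla f-m)\ge\varepsilon\zeta(y)-C-o(H).\tag{17}$$
It suffices to prove that $\max_\Omega\zeta\ge c\sqrt\ell$ with probability tending to one. For small $M_0$, the right side of (17) is then positive somewhere, and a trace greater than $m$ forces a spectral radius greater than one.

We first estimate the covariances from (12). Keep only the pairs with $\|Z\|\le z_0$, for a large constant $z_0$, and the values of $x$ with $|x-Z^Ty|\le1$. For these, $g(\sigma x)\to g(0)>0$ uniformly. Together with the direct upper bound, this gives $c\le\operatorname{Var}\zeta(y)\le C$ on $\Omega$.

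Let $\operatorname{Av}$ denote averaging over independent uniform points $y,y'\in\Omega$. For $Z\ne0$, the density of $Z^Ty'$ is at most $C\sigma^{1/2}/\|Z\|$. Since $K''$ is integrable, (12) and (A1) give
$$\operatorname{Av}|\operatorname{Cov}(\zeta(y),\zeta(y'))|\le C\sigma^{1/2}.\tag{18}$$

We now use a truncated second moment argument. By Lemma 2(i), the event $\mathcal E=\{\max_\Omega|\zeta|\le A\sqrt\ell\}$ has probability $1-O(1/N)$ for some constant $A$. Let $\theta=t\sqrt\ell$, where $t>0$ is a small constant, and put
$$\chi(x)=\exp\big(\theta\min\{x,2A\sqrt\ell\}\big).$$
Let $T$ be either $\zeta(y)$ or $\zeta(y)+\zeta(y')$, with variance $s^2\le C$. Since $\gamma\le N^{-1/3}$, (13) gives
$$E[e^{\theta T}\mathbf 1_{\mathcal E}]=E\chi(s\xi)+O\big(\sqrt\ell\,N^{2At-1/27}\big).$$
By Cauchy–Schwarz and the Gaussian tail bound,
$$0\le e^{\theta^2s^2/2}-E\chi(s\xi)\le N^{Ct^2-A^2/C}.$$
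For small $t$, it follows that $E[e^{\theta T}\mathbf 1_{\mathcal E}]=e^{\theta^2s^2/2}+o(1)$, uniformly in $y,y'$.

Define
$$S=\mathbf 1_{\mathcal E}\operatorname{Av}\exp\{\theta\zeta(y)-\tfrac12\theta^2\operatorname{Var}\zeta(y)\}.$$
Then $ES\to1$. By (18), after decreasing $t$ if necessary,
$$ES^2=\operatorname{Av}e^{\theta^2\operatorname{Cov}(\zeta(y),\zeta(y'))}+o(1)=1+O(\ell N^{Ct^2}\sigma^{1/2})+o(1)\to1.$$
So $S\ge1/2$ with probability tending to one. On that event, some $y\in\Omega$ satisfies $\theta\zeta(y)\ge c\theta^2-\log2$, which is the required bound. □

Under (A1)–(A3), Theorems 1 and 3 exhibit a range $N^{-2/5}\ll\sigma\le M_0b_N$ in which the algorithm converges geometrically from all of $B$, although $f$ is not a contraction on $B$ in any norm. Sharpening the Jacobian estimates of [3] therefore cannot reach the true convergence threshold. Also, since Theorem 1 holds simultaneously in $\sigma$, it applies to bandwidths chosen from the data, including the usual choices of order $N^{-1/5}$.

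## 4. Illustrative Example

The example in [3] is $d(i)=2X(i)+v(i)$, with $X(i)$ uniform on $[-\sqrt3,\sqrt3]$, Gaussian noise of variance $0.01$, and $\beta=3$. Assumptions (A1)–(A3) hold almost surely, and $\Gamma\to2$. By (4), the condition of [3] excludes every fixed $\sigma<3$ for large $N$. In contrast, Theorem 3 gives contraction down to order $b_N$, and Theorem 1 gives convergence down to order $N^{-2/5}$.

For fixed $\sigma$, (8) and Lemma 2 show that $f$ converges uniformly on $B$, in probability, to the map
$$W\mapsto2+\rho(W-2),\qquad\rho=\frac{0.01}{0.01+\sigma^2}.$$
From $W_0=0.1$, this map produces $W_k=2-1.9\rho^k$. Table 1 lists the first $k$ for which $|W_k-W_{k-1}|/|W_{k-1}|<10^{-6}$, next to the counts reported in [3] for one sample of size $100$.

**Table 1.** Limiting and reported iteration counts.

| $\sigma$ | 3.0 | 1.0 | 0.1 | 0.05 |
|---|---|---|---|---|
| $\rho$ | 0.0011 | 0.0099 | 0.5 | 0.8 |
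| Limiting map | 4 | 4 | 20 | 56 |
| Reported in [3] | 3 | 4 | 16 | 43 |

The limiting map accounts for the observed slowdown. In the units of this example, the critical scale at $N=100$ is $\sigma_vN^{-2/5}\approx0.016$. This lies between $\sigma=0.05$, where [3] reports convergence, and $\sigma=0.01$, where it reports failure. These comparisons are only illustrative, since our theorems are asymptotic.

## 5. Conclusion

For linear regression with i.i.d. noise under (A1)–(A3), the critical bandwidth of the fixed-point MEE algorithm has order exactly $N^{-2/5}$. Above this scale, the algorithm converges geometrically from the whole ball to a unique fixed point, with an asymptotic factor that depends only on the noise and the bandwidth. For Gaussian noise, the contraction property of [3] has critical bandwidth of order exactly $(N^{-2}\log N)^{1/5}$. The dimension and the radius of the ball are fixed in these results, and the constants are not explicit. Finite-sample constants and growing dimension remain open.
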